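# A Short Proof of the Duality Principle for the Legendre Transform

Claude

*Autonomous unpublished manuscript*

Let $G\le H$ be continuous functions on $[0,1]$ that agree at $0$ and at $1$. Peskir's duality principle asserts that the concave biconjugate of $G$ in the presence of $H$ equals the convex biconjugate of $H$ in the presence of $G$. We prove this using only the intermediate and extreme value theorems. For each slope, the two quantities being optimised are the larger and the smaller of two heights. One height rises with the slope and the other falls, and the joint value is found where they cross. The crossing also yields the shortest path between the two graphs, and the value of the associated stopping game for Brownian motion or a regular diffusion absorbed at the end points.

*Mathematics Subject Classification 2020.* Primary 49J35. Secondary 60G40, 91A15.

*Key words and phrases:* Legendre transform, duality, optimal stopping game, Nash equilibrium, semiharmonic characterisation, shortest path.

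## 1. Introduction

Our aim is to give an elementary proof of the *duality principle* for the Legendre transform due to Peskir [12, Theorem 4.1]. The principle concerns continuous functions $G\le H$ on $[0,1]$ with $G(0)=H(0)$ and $G(1)=H(1)$. It states that

$$\inf_x\sup_{y\in\mathcal A_p^H(x)}\big[x(p-y)+G(y)\big]=\sup_x\inf_{y\in\mathcal A_G^p(x)}\big[x(p-y)+H(y)\big] \tag{1.1}$$

for all $p\in[0,1]$, where the admissible sets $\mathcal A_p^H(x)$ and $\mathcal A_G^p(x)$ are recalled in Section 2. We prove (1.1) under exactly these hypotheses and with the original admissible sets.

The identity comes from optimal stopping games, which go back to Dynkin [5]. The proof in [12] identifies its two sides with two semiharmonic envelopes. Their equality is then taken from the theory of Nash equilibria for Markov processes developed in [6] and [11]. Sexton [13] removed probability from the argument by adapting tools of convex analysis to the presence of a second obstacle, in the setting of diffusions with natural boundaries. A related envelope had been constructed by Ekström and Villeneuve [7, Lemmas 2.3 and 2.4] through a Perron-type argument.

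The proof below needs no stochastic game, no envelope and no convexity. Fix $p$ and a slope $x$. There is exactly one height $\alpha(x)$ at $p$ from which the line of slope $x$, followed to the left, touches both graphs before leaving the region between them. Let $\beta(x)$ be the corresponding height for the right side. We show that (1.1) is the same as

$$\inf_x\big[\alpha(x)\vee\beta(x)\big]=\sup_x\big[\alpha(x)\wedge\beta(x)\big]. \tag{1.2}$$

This holds because $\alpha$ is nondecreasing, $\beta$ is nonincreasing, and they cross.

The ingredients have precedents. Balancing a left maximum against a right maximum by varying a harmonic function is the device of Beibel and Lerche [1] for stopping problems with one obstacle. Lerche and Stich [10] use harmonic functions to give sufficient conditions for equilibria in games. The max-min expression that we use for $\alpha$ occurs in the explicit formula for the two-sided Skorokhod map, due to Kruk, Lehoczky, Ramanan and Shreve [9] and, for moving boundaries, to Burdzy, Kang and Ramanan [3, Theorem 2.6]. A different pointwise minimax formula, for the slope of a discrete taut string, is given by Chatterjee [4]. No result from these papers is used below. Our contribution is the reduction of (1.1) to (1.2).

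In Section 2 we evaluate the inner extrema in (1.1), and in Section 3 we complete the proof. Sections 4 and 5 are not needed for (1.1). They recover the interpretations of the joint value given in [12], as the value of a game and as a shortest path.

## 2. Legendre transform

1\. Throughout, $G,H:[0,1]\to\mathbb R$ are continuous with $G\le H$, $G(0)=H(0)$ and $G(1)=H(1)$. Fix $p\in[0,1]$. For a slope $x\in\mathbb R$ put

$$g(y)=G(y)+x(p-y)\quad\&\quad h(y)=H(y)+x(p-y). \tag{2.1}$$

This shear turns the line $y\mapsto c+x(y-p)$ into the horizontal line at height $c$, and it does not change the values at $p$. For $c\in[G(p),H(p)]$ let

$$\ell_G(c)=\sup\{y\in[0,p]:g(y)=c\}\quad\&\quad r_G(c)=\inf\{y\in[p,1]:g(y)=c\} \tag{2.2}$$

with $\sup\emptyset=0$ and $\inf\emptyset=1$. Define $\ell_H(c)$ and $r_H(c)$ in the same way from $h$. We omit the argument $c$ when it is clear. Since $g(p)\le c\le h(p)$, the intermediate value theorem gives

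$$g\le c\ \text{ on }[\ell_G,r_G],\qquad h\ge c\ \text{ on }[\ell_H,r_H],\qquad h>c\ \text{ on }(\ell_H,p]\cup[p,r_H). \tag{2.3}$$

Call a height $c\in[G(p),H(p)]$ *admissible* if $\ell_G\le\ell_H$ and $r_H\le r_G$. The set $\mathcal A_p^H(x)$ of [12, (4.3)] consists of all $y$ for which one of the following holds at some admissible height $c$:

(i) $y\in[\ell_H,r_H]$;

(ii) $y\in[\ell_G,\ell_H)$, and $h\ge c$ on $[\ell_G,\ell_H]$;

(iii) $y\in(r_H,r_G]$, and $h\ge c$ on $[r_H,r_G]$.

The set $\mathcal A_G^p(x)$ of [12, (4.4)] is obtained by the same rule with $(G,H,x)$ replaced by $(-H,-G,-x)$. The two biconjugates are

$$G_H^{**}(p)=\inf_x\sup_{y\in\mathcal A_p^H(x)}g(y)\quad\&\quad H_{**}^G(p)=\sup_x\inf_{y\in\mathcal A_G^p(x)}h(y). \tag{2.4}$$

2\. We first remove the admissible sets from the problem. Write $\langle y,p\rangle$ for the closed interval with end points $y$ and $p$, and define the continuous functions

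$$u(y)=g(y)\wedge\min_{\langle y,p\rangle}h\quad\&\quad w(y)=h(y)\vee\max_{\langle y,p\rangle}g. \tag{2.5}$$

**Proposition 2.1.** *For every slope $x$ we have*

$$\sup_{\mathcal A_p^H(x)}g=\max_{[0,1]}u\quad\&\quad\inf_{\mathcal A_G^p(x)}h=\min_{[0,1]}w. \tag{2.6}$$

**Proof.** By the symmetry just described it suffices to prove the first identity. Let $m=\max u$, and note that $G(p)=u(p)\le m\le H(p)$. In each of the cases (i)–(iii), we see from (2.3) that $g(y)\le c$ and that $h\ge c$ on $\langle y,p\rangle$. Hence $g(y)=u(y)\le m$. It remains to find $y\in\mathcal A_p^H(x)$ with $g(y)=m$.

Suppose that $m$ is admissible. Choose $z$ with $u(z)=m$, say $z\le p$. Since $g(z)\ge m\ge g(p)$, the point $y=\ell_G(m)$ lies in $[z,p]$ and satisfies $g(y)=m$. Also $h\ge m$ on $[z,p]$, so $y$ satisfies (i) or (ii) at height $m$. The case $z\ge p$ is the same, with $r_G(m)$ and (iii).

If a height $c$ is not admissible, then $\ell_H<\ell_G$ or $r_G<r_H$. Taking $y=\ell_G$ or $y=r_G$ respectively, we get

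$$g(y)=c<\min_{\langle y,p\rangle}h \tag{2.7}$$

and hence $c=u(y)\le m$. Thus every height in $(m,H(p)]$ is admissible. Now suppose that $m$ is not admissible, and take $y$ as in (2.7) with $c=m$. Any height strictly between $m$ and $\min_{\langle y,p\rangle}h$ is admissible, and $y$ satisfies (i) at that height. $\square$

## 3. Duality principle

**Theorem 3.1 (Duality principle).** *Let $G\le H$ be continuous functions on $[0,1]$ with $G(0)=H(0)$ and $G(1)=H(1)$. Then*

$$G_H^{**}(p)=H_{**}^G(p) \tag{3.1}$$

*for all $p\in[0,1]$. Moreover, the two outer extrema in (2.4) are attained at a common slope.*

**Proof.** 1. Fix $x$. The continuous function $a\mapsto\max_{[a,p]}g-\min_{[a,p]}h$ is nonpositive at $a=p$. It is nonnegative at $a=0$ because $g(0)=h(0)$. Hence there is $a\in[0,p]$ with

$$\max_{[a,p]}g=\min_{[a,p]}h=:\alpha(x). \tag{3.2}$$

Let this maximum and this minimum be attained at $a_G$ and $a_H$ respectively. Then $u(a_G)=\alpha(x)=w(a_H)$. On the other hand, $u(y)\le w(z)$ for all $y,z\in[0,p]$. Indeed, if $y\le z$ then $u(y)\le h(z)\le w(z)$, and if $z\le y$ then $u(y)\le g(y)\le w(z)$.

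The same argument applies on $[p,1]$, giving points $b,b_G,b_H$ and a height $\beta(x)$. Therefore

$$\alpha(x)=\max_{[0,p]}u=\min_{[0,p]}w\quad\&\quad\beta(x)=\max_{[p,1]}u=\min_{[p,1]}w. \tag{3.3}$$

By Proposition 2.1 it follows that

$$G_H^{**}(p)=\inf_x\big[\alpha(x)\vee\beta(x)\big]\quad\&\quad H_{**}^G(p)=\sup_x\big[\alpha(x)\wedge\beta(x)\big]. \tag{3.4}$$

2\. If $x$ increases by $\varepsilon>0$, then $g$ and $h$ rise on $[0,p]$ and fall on $[p,1]$, in each case by at most $\varepsilon$. By (3.3), $\alpha$ is continuous and nondecreasing, and $\beta$ is continuous and nonincreasing.

We claim that $\alpha(x_*)=\beta(x_*)$ for some $x_*$. If $G(p)=H(p)$ then any slope will do, since $\alpha$ and $\beta$ take values in $[G(p),H(p)]$. Otherwise $0<p<1$, and we can choose $c$ and $\delta>0$ such that $G<c<H$ on $[p-\delta,p+\delta]\subset[0,1]$. For large positive $x$ we have $u(p-\delta)\ge c\ge w(p+\delta)$, so that $\alpha(x)\ge\beta(x)$. For large negative $x$ we have $u(p+\delta)\ge c\ge w(p-\delta)$, so that $\beta(x)\ge\alpha(x)$. The claim follows from the intermediate value theorem.

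3\. Put $v=\alpha(x_*)=\beta(x_*)$. By monotonicity, $\alpha(x)\wedge\beta(x)\le v\le\alpha(x)\vee\beta(x)$ for every $x$, with equalities at $x=x_*$. Both expressions in (3.4) therefore equal $v$. $\square$

**Remark 3.2.** Denote the joint value (3.1) by $\mathfrak L_G^H(p)$, and consider the line $L(y)=v+x_*(y-p)$. By (3.2) and its counterpart on the right, there are points $a_G,a_H\in[a,p]$ and $b_G,b_H\in[p,b]$ such that

$$\begin{gathered}L(p)=\mathfrak L_G^H(p),\qquad G\le L\le H\ \text{ on }[a,b],\\ L=G\ \text{ at }a_G\text{ and }b_G,\qquad L=H\ \text{ at }a_H\text{ and }b_H.\end{gathered} \tag{3.5}$$

Thus $L$ touches both graphs on each side of $p$ while staying between them. Some of the contact points may coincide with $p$. All the remaining results follow from (3.5). We also note that the definitions and proofs above apply to any compact interval in place of $[0,1]$.

## 4. Nash equilibrium

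1\. Let $X$ be a standard Brownian motion in $[0,1]$, started at $p$ under $\mathsf P_p$ and absorbed at the end points. Let $K$ be measurable with $G\le K\le H$. One player chooses a stopping time $\tau$ to maximise, and the other a stopping time $\sigma$ to minimise,

$$\mathsf M_p(\tau,\sigma)=\mathsf E_p\big[G(X_\tau)I(\tau<\sigma)+H(X_\sigma)I(\sigma<\tau)+K(X_\tau)I(\tau=\sigma)\big]. \tag{4.1}$$

Among the continuous functions $F$ with $G\le F\le H$, let $\mathtt{Sup}$ consist of those that are concave on every interval in $\{F<H\}$. Let $\mathtt{Sub}$ consist of those that are convex on every interval in $\{F>G\}$. These are the semiharmonic classes of [11] and [12] for Brownian motion.

**Theorem 4.1.** *Fix $p\in[0,1]$. The first exit times $\tau_*$ and $\sigma_*$ of $X$ from $(a_G,b_G)$ and $(a_H,b_H)$ respectively satisfy*

$$\mathsf M_p(\tau,\sigma_*)\le\mathfrak L_G^H(p)\le\mathsf M_p(\tau_*,\sigma) \tag{4.2}$$

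*for all stopping times $\tau$ and $\sigma$. Hence they form a saddle point for the game started at $p$, whose value is $\mathfrak L_G^H(p)$. Moreover,*

$$\mathfrak L_G^H(p)=\min_{F\in\mathtt{Sup}}F(p)=\max_{F\in\mathtt{Sub}}F(p). \tag{4.3}$$

**Proof.** If $\sigma<\tau_*$, the payoff is $H(X_\sigma)\ge L(X_\sigma)$ by (3.5). Otherwise it is at least $G(X_{\tau_*})=L(X_{\tau_*})$. Optional sampling for the bounded martingale $L(X)$ gives

$$\mathsf M_p(\tau_*,\sigma)\ge\mathsf E_pL(X_{\tau_*\wedge\sigma})=L(p). \tag{4.4}$$

The other inequality in (4.2) is symmetric.

The function equal to $L$ on $[a_H,b_H]$ and to $H$ elsewhere belongs to $\mathtt{Sup}$ and takes the value $L(p)$ at $p$. Suppose that some $F\in\mathtt{Sup}$ has $F(p)<L(p)$. Since $F\ge G=L$ at $a_G$ and $b_G$, there is an interval $(s,t)\subset[a_G,b_G]$ containing $p$ on which $F<L\le H$, with $F=L$ at $s$ and $t$. Then $F$ is concave on $[s,t]$, which forces $F\ge L$ there. This contradiction proves the first equality in (4.3), and the statement for $\mathtt{Sub}$ is symmetric. $\square$

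**Remark 4.2.** By (4.3), $\mathfrak L_G^H$ is both an infimum and a supremum of continuous functions, and so it is continuous. The saddle point above depends on $p$, unlike the pair of first entry times in [6] and [11].

2\. Now let $X$ be a regular diffusion in $[0,1]$, absorbed at the end points at an almost surely finite time $\zeta$. Let $\lambda\ge0$, and discount the payoff in (4.1) by $e^{-\lambda(\tau\wedge\sigma)}$. Let $\varphi$ and $\psi$ be positive continuous functions on $[0,1]$ such that $S=\varphi/\psi$ is strictly increasing and the processes $e^{-\lambda(t\wedge\zeta)}\varphi(X_t)$ and $e^{-\lambda(t\wedge\zeta)}\psi(X_t)$ are martingales. These are the standard properties of the increasing and decreasing solutions to $\mathbb L_XF=\lambda F$, where $\mathbb L_X$ is the generator of $X$ (see [8, Section 4.6]). On the compact interval $S([0,1])$ set

$$\tilde G=(G/\psi)\circ S^{-1}\quad\&\quad\tilde H=(H/\psi)\circ S^{-1}. \tag{4.5}$$

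**Theorem 4.3.** *For each starting point $p\in[0,1]$ the discounted game has a saddle point, and its value is*

$$V(p)=\psi(p)\,\mathfrak L_{\tilde G}^{\tilde H}(S(p)). \tag{4.6}$$

*The same formula holds with $(\varphi,\psi)$ replaced by $(-\psi,\varphi)$.*

**Proof.** Apply (3.5) to $\tilde G$ and $\tilde H$ at $S(p)$, and write the resulting line as $q\mapsto x_*q+d$. Then $L=x_*\varphi+d\psi$ satisfies the inequalities and contact conditions in (3.5) for $G$ and $H$, once the points are mapped back by $S^{-1}$. Its value at $p$ is the right-hand side of (4.6). Since $\tau_*,\sigma_*\le\zeta$, the proof of (4.2) applies with the bounded martingale $e^{-\lambda(t\wedge\zeta)}L(X_t)$. Positivity of $\varphi$ was not used, and $-\psi/\varphi$ is strictly increasing, so the last statement follows in the same way. $\square$

These are the representations (4.17) and (4.18) of [12], which give Theorem 4.4 there.

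## 5. Shortest path

Let $D=\{(y,z):0\le y\le1,\ G(y)\le z\le H(y)\}$. By a *path* we mean a continuous curve in $D$ from $(0,G(0))$ to $(1,G(1))$, and length is Euclidean. We use the classical fact that two points of a compact metric space that are joined by a curve of finite length are joined by a shortest curve [2, Section 2.5]. The shortening step below is the one in [12, Section 5].

**Theorem 5.1.** *No path is shorter than the graph of $\mathfrak L_G^H$. If this graph has finite length, then every path that leaves it is strictly longer.*

**Proof.** The graph is a path by Remark 4.2. We may assume that some path has finite length, since otherwise there is nothing to prove. Let $\gamma$ be any shortest path.

Suppose that $\gamma$ passes through a point $(p,c)$ with $c>\mathfrak L_G^H(p)$. Take $L$ as in (3.5), and let

$$U=\{(y,z)\in D:\ a_H\le y\le b_H,\ z>L(y)\}. \tag{5.1}$$

Since $L=H$ at $a_H$ and $b_H$, this set is open in $D$ and contains neither end point of $\gamma$. Its boundary in $D$ lies on the segment of $L$ over $[a_H,b_H]$, and this segment is contained in $D$. Hence the excursion of $\gamma$ in $U$ through $(p,c)$ starts and ends on the segment. Replacing the excursion by its chord gives a strictly shorter path, which is impossible. The case $c<\mathfrak L_G^H(p)$ is excluded in the same way using $a_G$ and $b_G$.

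Thus $\gamma$ lies in the graph of $\mathfrak L_G^H$. As it runs from one end to the other, it visits the vertices of any polygon inscribed in the graph in their natural order. It is therefore at least as long as the graph. So the graph is a shortest path, and every shortest path lies in it. $\square$

## References

[1] Beibel, M. *and* Lerche, H. R. (1997). A new look at optimal stopping problems related to mathematical finance. *Statist. Sinica* 7 (93–108).

[2] Burago, D., Burago, Yu. *and* Ivanov, S. (2001). *A Course in Metric Geometry.* Amer. Math. Soc.

[3] Burdzy, K., Kang, W. *and* Ramanan, K. (2009). The Skorokhod problem in a time-dependent interval. *Stochastic Process. Appl.* 119 (428–452).

[4] Chatterjee, S. (2024). Minmax trend filtering: Generalizations of total variation denoising via a local minmax/maxmin formula. arXiv:2410.03041.

[5] Dynkin, E. B. (1969). Game variant of a problem of optimal stopping. *Soviet Math. Dokl.* 10.

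[6] Ekström, E. *and* Peskir, G. (2008). Optimal stopping games for Markov processes. *SIAM J. Control Optim.* 47 (684–702).

[7] Ekström, E. *and* Villeneuve, S. (2006). On the value of optimal stopping games. *Ann. Appl. Probab.* 16 (1576–1596).

[8] Itô, K. *and* McKean, H. P. Jr. (1974). *Diffusion Processes and Their Sample Paths.* Springer-Verlag.

[9] Kruk, Ł., Lehoczky, J., Ramanan, K. *and* Shreve, S. (2007). An explicit formula for the Skorokhod map on $[0,a]$. *Ann. Probab.* 35 (1740–1768).

[10] Lerche, H. R. *and* Stich, D. (2014). A harmonic function approach to Nash-equilibria of Kifer-type stopping games. *Recent Advances in Financial Engineering 2012.* World Scientific.

[11] Peskir, G. (2008). Optimal stopping games and Nash equilibrium. *Theory Probab. Appl.* 53 (558–571).

[12] Peskir, G. (2012). A duality principle for the Legendre transform. *J. Convex Anal.* 19 (609–630).

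[13] Sexton, J. (2015). Nash equilibrium and the Legendre transform in optimal stopping games with one dimensional diffusions. *J. Convex Anal.* 22 (177–218).
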